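# The inverse problem for the weighted Tchebycheff weight set decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted Tchebycheff scalarization of a multiobjective discrete optimization problem, taken with respect to a utopia point, decomposes the weight set into one component for each nondominated image. This article asks which decompositions arise in this way, and how much of the nondominated set they determine. We answer both questions for any number $p$ of objectives. For decompositions without overlaps, and up to lower-dimensional parts, realizability can be checked one component at a time: components of different instances that tile the weight set always come from a single instance. The analogous statement for the weighted sum is false. We then show that the nondominated sets with a given decomposition form a convex cone. Its dimension is the number of blocks of the weak adjacency graph plus the number of objectives minimized by only one nondominated image. For two objectives, it exceeds the number of nondominated images. For fixed $p\ge3$ and a growing number of independent uniform images in the unit cube, its expectation tends to the constant $1+p\,\zeta(p-1)$.

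## 1 Introduction

In a multiobjective discrete optimization problem, $p\ge2$ objective functions are minimized over a finite feasible set. The objective vectors of the feasible solutions are called *images*. We write $y\leqq z$ if $y_i\le z_i$ for all $i$, and $y<z$ if $y_i<z_i$ for all $i$. An image $z$ is *nondominated* if no other image $y$ satisfies $y\leqq z$.

Throughout, the reference point is a utopia point placed at the origin, so all images lie in the open positive orthant $\mathbb R^p_>$. For a weight in the *weight set* $\Lambda=\{\lambda\geqq0:\sum_i\lambda_i=1\}$, the weighted Tchebycheff scalarization minimizes
$$\|y\|^\lambda:=\max_i\lambda_iy_i .$$
The *weight set component* $\Lambda(y)$ consists of the weights for which $y$ is optimal. The components of the nondominated images cover $\Lambda$ and do not depend on the dominated images [9]. They form the *weight set decomposition*.

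The decomposition records which solution is chosen for which weight, but it contains no objective values. It is therefore natural to read the construction backwards. Which coverings of $\Lambda$ are weight set decompositions? And can the nondominated images be recovered from the decomposition alone?

### 1.1 Related work

Weight set decompositions have mainly been studied for the weighted sum, see Przybylski et al. [15]. There, the decomposition is a regular subdivision of $\Lambda$. Regularity is a global condition that cannot be read off the individual cells [7]. Ash and Bolker [1] treat the related problem of recognizing Euclidean Voronoi diagrams. Davis [6] and Aurenhammer [2] show that the obstruction to regularity disappears for simple cell complexes of dimension at least three.

For the weighted Tchebycheff scalarization [17], Bozkurt et al. [4] describe the components as unions of polytopes, and Karakaya et al. [10] use their intersections to define adjacency. The closest work to ours is that of Helfrich et al. [9]. They prove that the components are star-shaped about their so-called kernel weights and convex along lines through the vertices of $\Lambda$, and they show that components can overlap. In their conclusion, they argue informally that the decomposition *together with the kernel weights* fixes the nondominated set up to scaling, and they propose a closer study of this correspondence.

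In logarithmic coordinates, the decomposition is an additively weighted version of the asymmetric tropical Voronoi diagrams of Comăneci and Joswig [5], whose regions are tropically convex. The intersection graph of the components is known in commutative algebra as the Buchberger graph [12, 13]. Our gluing argument follows the pattern of the implementability theorems of Saks and Yu [16] and of Kushnir and Lokutsievskiy [11], and of Thurston's height functions [18]. To the best of our knowledge, neither of the two questions above has been answered before.

### 1.2 Our contribution

In Sect. 2, we introduce a strong form of star-shapedness. In Sect. 3, we characterize all weight set decompositions, including those with overlaps (Theorem 3.2).

In Sect. 4, we show that for decompositions without overlaps, considered up to lower-dimensional parts, there is no analogue of regularity. A tiling of $\Lambda$ is realizable as soon as each single tile is, and each tile is tested by linear inequalities in $p$ unknowns (Theorem 4.3). For $p\ge4$, a connected polytopal tile of positive weights passes this test if it looks locally like a component in general position (Theorem 4.5). This fails for $p=3$.

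In Sect. 5, we determine all nondominated sets that share a given decomposition, without any assumption of general position (Theorem 5.4). For uniformly random images and fixed $p\ge3$, the expected number of undetermined parameters stays bounded (Theorem 5.7).

## 2 Foundations

For a tuple $Y=(y^1,\dots,y^n)$ of points in $\mathbb R^p_>$, let $\sigma(\lambda)$ be the set of indices $a$ that minimize $\|y^a\|^\lambda$. Thus $\Lambda(y^a)=\{\lambda\in\Lambda:a\in\sigma(\lambda)\}$. We call $Y$ an *instance* if $y^a\leqq y^b$ holds for no $a\ne b$.

A weight is identified with its positive multiples whenever membership in a subset of $\Lambda$ is concerned. Interiors and boundaries are taken relative to $\Lambda$. We write $\vee$ for the componentwise maximum, $1/u$ for the componentwise reciprocal, $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. The *kernel weight* $\lambda(u)$ of $u\in\mathbb R^p_>$ is the multiple of $1/u$ in $\Lambda$. An index $i$ is *active* for $u$ at $\lambda$ if $\lambda_iu_i=\|u\|^\lambda$. We often use that
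$$\|u\|^{\lambda\vee\mu}=\max\{\|u\|^\lambda,\|u\|^\mu\}\qquad\text{and}\qquad\lambda\leqq\|u\|^\lambda\,(1/u).\tag{2.1}$$

**Definition 2.1** A set $C\subseteq\Lambda$ is *strongly star-shaped with center* $\lambda(u)$ if
$$\lambda\in C,\quad\lambda\leqq\mu,\quad\|u\|^\mu=\|u\|^\lambda\qquad\text{imply}\qquad\mu\in C .$$

Taking $\mu$ on the segment from $\lambda$ to $\|u\|^\lambda(1/u)$ shows that such a set, if nonempty, is star-shaped about its center. For positive weights, the definition asks that $C$ contain all geodesics to the center in the Funk metric of the simplex [14], rather than only the straight one.

**Proposition 2.2** *For every instance, the following holds.*

*(i) $\sigma(\lambda(y^a))=\{a\}$ for all $a$.*

*(ii) If $\lambda\leqq\mu$ and $\|y^a\|^\mu=\|y^a\|^\lambda$ for some $a\in\sigma(\lambda)$, then $\sigma(\mu)=\{b\in\sigma(\lambda):\|y^b\|^\mu=\|y^b\|^\lambda\}$.*

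*In particular, $\Lambda(y^a)$ is strongly star-shaped with center $\lambda(y^a)$.*

*Proof* At the weight $1/y^a$, the image $y^a$ has value $1$ and every other image has a larger value. In (ii), no value decreases from $\lambda$ to $\mu$, and the optimal value stays the same. □

The hyperplanes $\lambda_iy^a_i=\lambda_jy^b_j$, where $i\ne j$ and $a,b$ are arbitrary, cut the positive weights into open *chambers*. On a chamber, $\sigma$ is constant and every image has a single, constant active index. Near an arbitrary positive weight, the decomposition is described as follows.

**Lemma 2.3** *Let $Y$ be any tuple, let $\lambda>0$, and let $I_a$ be the set of active indices of $y^a$ at $\lambda$. For all $\xi\in\mathbb R^p$ close to $0$,*
$$\sigma(\lambda_1e^{\xi_1},\dots,\lambda_pe^{\xi_p})=\operatorname*{argmin}_{a\in\sigma(\lambda)}\ \max_{i\in I_a}\xi_i .$$

*Proof* Near $\lambda$, non-optimal images stay non-optimal and inactive indices stay inactive. The value of $y^a$ is therefore multiplied by $\exp(\max_{i\in I_a}\xi_i)$. □

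The known convexity properties do not suffice to make a set a component.

**Example 2.4** Let $p=3$, and consider a hexagon
$$C=\{\lambda\in\Lambda:\lambda_i\le r_{ij}\lambda_j\text{ for all }i\ne j\},\qquad r_{ij}\in[2,3].$$
It is convex, and its cone is closed under $\vee$. Suppose it is strongly star-shaped with center $\lambda(u)$. At the vertex $(r_{13},r_{23},1)$, increasing either of the first two entries leaves $C$. So both indices are active, and $r_{13}u_1=r_{23}u_2$. Multiplying this equation with its two cyclic shifts gives the Ceva-type condition
$$r_{12}r_{23}r_{31}=r_{13}r_{32}r_{21}.$$
Hence, if $r_{12}=3$ and all other $r_{ij}$ equal $2$, then $C$ is not a component of any instance.

## 3 The realizable decompositions

In this section, $C_1,\dots,C_n$ are closed sets that cover $\Lambda$, and $c^1,\dots,c^n$ are positive weights. We put
$$N_a(\lambda):=\max_i\lambda_i/c^a_i .$$
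An image with kernel weight $c^a$ has the value $t_aN_a(\lambda)$ for some $t_a>0$. The next lemma provides these factors.

**Lemma 3.1** *Suppose that every $C_a$ is connected, that $c^a\in C_b$ if and only if $a=b$, and that $N_a/N_b$ is constant on $C_a\cap C_b$ for all $a,b$. Then there is an instance with $\lambda(y^a)=c^a$ and $C_a\subseteq\Lambda(y^a)$ for all $a$. It is unique up to a common positive factor.*

*Proof* Call a continuous function $\varphi$ on an open set $U\subseteq\Lambda$ a *potential* if $\varphi-\log N_a$ is locally constant on $C_a\cap U$ for every $a$.

Every $\lambda^0$ has a neighborhood $U$ that meets only those sets $C_a$ that contain $\lambda^0$. On $C_a\cap U$, put $\varphi=\log N_a-\log N_a(\lambda^0)$. These definitions agree on intersections by assumption, so they give a potential on $U$. Two potentials differ by a locally constant function, because the covering is finite and closed. Thus potentials continue uniquely along paths. Since $\Lambda$ is simply connected, there is a potential $\varphi$ on all of $\Lambda$.

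Let $G$ be the extension of $e^\varphi$ to all nonzero $\lambda\geqq0$ that is homogeneous of degree one. As $C_a$ is connected, $G=t_aN_a$ on $C_a$ for some $t_a>0$. Put $y^a=t_a(1/c^a)$, so that $G(\lambda)=\|y^a\|^\lambda$ on $C_a$.

Along a segment from $\lambda$ to $\mu\geqq\lambda$, the function $G$ is a continuous selection from finitely many nondecreasing affine functions. Hence $G(\lambda)\le G(\mu)$. Since $c^a\in C_a$, we have $G(1/y^a)=1$. Now (2.1) gives $G(\lambda)\le\|y^a\|^\lambda$ for all $\lambda$ and $a$. Consequently, $G(\lambda)=\min_a\|y^a\|^\lambda$ and $C_a\subseteq\Lambda(y^a)$.

Suppose that $y^b\leqq y^a$ with $b\ne a$. The weight $c^a$ lies in no other set of the covering, so $C_a$ is a neighborhood of it. On this neighborhood, $\|y^b\|^\lambda=\|y^a\|^\lambda$. Every index $i$ is the only active index of $y^a$ at some weight near $c^a$, which forces $y^b_i=y^a_i$. Thus $c^b=c^a$, a contradiction. So $Y$ is an instance.

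Finally, $t_a/t_b$ is determined whenever $C_a\cap C_b\neq\emptyset$. Uniqueness follows because $\Lambda$ is connected. □

To verify the last hypothesis of the lemma, we use a simple observation. If $N_a(\lambda)/N_b(\lambda)>N_a(\lambda')/N_b(\lambda')$, then $\lambda'$ can be rescaled such that
$$N_a(\lambda')<N_a(\lambda)\qquad\text{and}\qquad N_b(\lambda)<N_b(\lambda').\tag{3.1}$$

The properties in Proposition 2.2 never compare the values of two different images. Nevertheless, they characterize weight set decompositions.

**Theorem 3.2** *Let $\omega(\lambda)=\{a:\lambda\in C_a\}$. There is an instance with $\Lambda(y^a)=C_a$ and $\lambda(y^a)=c^a$ for all $a$ if and only if the following holds.*

*(D1) $\omega(c^a)=\{a\}$ for all $a$.*

*(D2) If $\lambda\leqq\mu$ and $N_a(\mu)=N_a(\lambda)$ for some $a\in\omega(\lambda)$, then $\omega(\mu)=\{b\in\omega(\lambda):N_b(\mu)=N_b(\lambda)\}$.*

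*Proof* Necessity is Proposition 2.2. Conversely, by (D2), every $C_a$ is strongly star-shaped and hence connected.

Suppose that $N_a/N_b$ is not constant on $C_a\cap C_b$. Then this set contains $\lambda,\lambda'$ satisfying (3.1). Let $\mu=\lambda\vee\lambda'$. Since $N_b(\mu)=N_b(\lambda')$, applying (D2) at $\lambda'$ gives $b\in\omega(\mu)$. Since $N_a(\mu)=N_a(\lambda)$ and $N_b(\mu)>N_b(\lambda)$, applying it at $\lambda$ gives $b\notin\omega(\mu)$. This is a contradiction, so Lemma 3.1 yields an instance with $C_a\subseteq\Lambda(y^a)$ for all $a$.

Let $\lambda\in\Lambda(y^a)$ be scaled such that $\|y^a\|^\lambda=1$, and put $\lambda^\theta=(1-\theta)\lambda+\theta(1/y^a)$ for $\theta\in[0,1]$. Then $\lambda\leqq\lambda^\theta$, and the optimal value is $1$ along the whole segment. Let $\theta^*$ be the largest $\theta$ such that $\|y^b\|^{\lambda^\theta}=1$ for some $b\in\omega(\lambda)$. By (D2), we have $\omega(\lambda^{\theta^*})\subseteq\omega(\lambda)$.

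If $\theta^*<1$, closedness of the sets gives $\omega(\lambda^\theta)\subseteq\omega(\lambda^{\theta^*})$ for slightly larger $\theta$. Any $b\in\omega(\lambda^\theta)$ is optimal at $\lambda^\theta$ and so has value $1$, contrary to the choice of $\theta^*$. Hence $\theta^*=1$ and $a\in\omega(c^a)\subseteq\omega(\lambda)$, that is, $\lambda\in C_a$. □

## 4 The realizable tilings

Condition (D2) links different sets of the covering. We now show that no such link is needed if the sets do not overlap.

A *tile* is a nonempty subset of $\Lambda$ that is the closure of its interior. A *tiling* is a finite covering of $\Lambda$ by tiles with disjoint interiors. The *body* of a component is the closure of its interior. It is a union of closed chambers and differs from the component by a set of dimension at most $p-2$. An instance is *overlap-free* if the bodies of its components form a tiling.

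**Proposition 4.1** *Let $C_1,\dots,C_n$ be a tiling in which every $C_a$ is strongly star-shaped with a center $c^a\in\operatorname{int}C_a$. Then there is an instance, unique up to a common factor, with $\lambda(y^a)=c^a$ and $C_a\subseteq\Lambda(y^a)$ for all $a$. Moreover, every tile is a union of closed chambers of this instance.*

*Proof* Let $a\neq b$, and write $d\lambda$ for the componentwise product. We claim that there are no positive $\lambda\in\operatorname{int}C_a$ and $\lambda'\in\operatorname{int}C_b$ such that
$$N_a(d\lambda')\le N_a(d\lambda)\quad\text{and}\quad N_b(d\lambda)\le N_b(d\lambda')\qquad\text{for all }d\text{ near }\mathbf 1.\tag{4.1}$$
Otherwise, (2.1) and strong star-shapedness would place all the weights $d(\lambda\vee\lambda')$ in both $C_a$ and $C_b$. These weights fill an open set, which is impossible in a tiling.

Inequalities (3.1) imply (4.1). Hence $N_a(\lambda)/N_b(\lambda)\le N_a(\lambda')/N_b(\lambda')$ for all positive interior points $\lambda$ of $C_a$ and $\lambda'$ of $C_b$. By continuity, this holds for all $\lambda\in C_a$ and $\lambda'\in C_b$. In particular, $N_a/N_b$ is constant on $C_a\cap C_b$. An interior point of one tile lies in no other tile, so Lemma 3.1 applies.

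Suppose that a chamber contains points $\lambda\in\operatorname{int}C_a$ and $\lambda'\in\operatorname{int}C_b$. Then $y^a$ and $y^b$ are both optimal on the whole chamber, so they have the same active index $i$ there. Scaling to $\lambda_i=\lambda'_i$ gives (4.1) with equality. Therefore each chamber meets only one tile. □

Next, we remove the need to know the centers. A tile $C$ is *polytopal* if it is a finite union of polytopes. It is then a union of closed full-dimensional cells of a hyperplane arrangement in $\Lambda$. A *wall* of $C$ is a common facet of a cell in $C$ and a cell not in $C$. The boundary of $C$ is the union of its walls. A wall has *type* $(i,j)$ if it lies in a hyperplane $\lambda_i=r\lambda_j$ and the adjacent cell of $C$ lies on the side $\lambda_i\le r\lambda_j$.

**Definition 4.2** A polytopal tile satisfies the *wall condition* if every wall has a type and there is a $u\in\mathbb R^p_>$ such that, on a dense subset of each wall of type $(i,j)$, the only active index of $u$ is $i$.

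This does not depend on the arrangement. For a wall of type $(i,j)$ in $\lambda_i=r\lambda_j$, it amounts to the linear inequalities
$$ru_i>u_j,\qquad\lambda_iu_i\ge\lambda_ku_k\quad\text{for all }k\text{ and all vertices }\lambda\text{ of the wall}.\tag{4.2}$$

**Theorem 4.3** *For a tiling $C_1,\dots,C_n$ of $\Lambda$, the following are equivalent.*

*(i) The tiles are the bodies of the components of one instance.*

*(ii) Every tile is the body of a component of some overlap-free instance, which may depend on the tile.*

*(iii) Every tile is polytopal and satisfies the wall condition.*

*Proof* Clearly, (i) implies (ii).

(ii) ⇒ (iii). Let $C$ be the body of $\Lambda(y)$ in an overlap-free instance. Let $\mu$ be a relative interior point of a wall, taken with respect to the chambers. Then $\mu$ lies on only one of the defining hyperplanes. So at most two indices are active for optimal images at $\mu$. By Lemma 2.3, there are exactly two, since $\sigma$ is not constant near $\mu$. Name them $i$ and $j$ such that $C$ lies on the side $\xi_i\le\xi_j$. The wall then has type $(i,j)$.

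For $\xi_i>\xi_j$, the image $y$ is not optimal. Hence $i$ is active for $y$ at $\mu$, and some optimal image $z$ has $j$ as its only active index. If $j$ were also active for $y$, then both $y$ and $z$ would be optimal for $\xi_i<\xi_j$, which is an overlap. So $u=y$ satisfies the wall condition.

(iii) ⇒ (i). Call $(\lambda,\mu)$ a *strict pair* for $u$ with index $i$ if
$$\mu_i=\lambda_i\qquad\text{and}\qquad0<\lambda_k<\mu_k<\lambda_iu_i/u_k\quad\text{for all }k\ne i .$$
Up to rescaling, this is an open condition. Along the segment from $\lambda$ to $\mu$, the only active index of $u$ is $i$, and all ratios of the $i$th entry to another entry decrease. Therefore,
$$\text{the segment cannot leave a tile through a wall of type }(i,j),\text{ for any }j.\tag{4.3}$$

Fix one arrangement for all tiles, and for each $C_a$ a vector $u^a$ as in Definition 4.2. A small perturbation makes a strict pair *generic*: its endpoints avoid the hyperplanes, its segment crosses them one at a time, and it meets each wall of each $C_a$ only where $u^a$ has a single active index.

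We first show that $C_a$ is strongly star-shaped with center $c^a=\lambda(u^a)$. Consider a generic strict pair $(\lambda',\mu')$ for $u^a$ with index $i$ and $\lambda'\in C_a$. Every wall of $C_a$ on its segment has a type $(i,j)$. Hence $\mu'\in C_a$ by (4.3).

Now let $\lambda\in C_a$ and $\mu\geqq\lambda$ satisfy $\|u^a\|^\mu=\|u^a\|^\lambda$. Approximate $\lambda$ by positive points $\lambda'\in\operatorname{int}C_a$ that all have the same single active index $i$. Then $i$ is active at $\lambda$, so $\mu_i=\lambda_i$ and $\lambda_k\le\mu_k\le\lambda_iu^a_i/u^a_k$ for all $k$. Thus $(\lambda,\mu)$ is a limit of generic strict pairs starting in $C_a$, and $\mu\in C_a$.

By the strict inequality in (4.2), the center $c^a$ lies on no wall of $C_a$, so it is an interior point. Proposition 4.1 yields an instance in which $y^a$ is a multiple of $u^a$ and $C_a\subseteq\Lambda(y^a)$.

Suppose that the body of $\Lambda(y^a)$ is larger than $C_a$. Then $\Lambda(y^a)\setminus C_a$ contains an open set. So there is a generic strict pair $(\lambda,\mu)$ for $u^a$, with index $i$ say, such that $\lambda$ lies in this open set and $\mu$ is close enough to $c^a$ to lie in $\operatorname{int}C_a$. By Proposition 2.2, the optimal value is constant along its segment.

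The segment starts in a tile $C_b$ with $b\ne a$ and leaves it through a wall of some type $(k,j)$. Just before it does, the optimal value at the current weight $\nu$ is $\nu_ky^b_k$. All entries of $\nu$ except the $i$th increase strictly, so $k=i$. This contradicts (4.3). □

**Remark 4.4** For the weighted sum, the implication from (ii) to (i) fails already for $p=3$. Every triangle in $\Lambda$ is a component of some instance, but a non-regular triangulation of $\Lambda$ [7] is not a decomposition. Also, overlapping sets must be excluded in Theorem 4.3. For $p=2$, two overlapping closed intervals that cover $\Lambda$ are components individually, but never jointly.

An instance is in *general position* if no two images agree in any objective. Near each of its points, the hexagon of Example 2.4 coincides with a component of such an instance, as one checks with Lemma 2.3. So its failure is not visible locally. In analogy to the theorem of Davis and Aurenhammer, this cannot happen away from the boundary of the simplex when there are more than three objectives.

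We use a theorem of Hampe [8]: a closed, connected, locally tropically convex subset of $\mathbb R^p/\mathbb R\mathbf 1$ is tropically convex. Here, a set is tropically convex if its preimage in $\mathbb R^p$ is closed under $\vee$.

**Theorem 4.5** *Let $p\ge4$, and let $C$ be a connected polytopal tile consisting of positive weights. Suppose that near each of its boundary points, $C$ coincides with a component of some instance in general position. Then $C$ satisfies the wall condition.*

*Proof* Let $X=\{x\in\mathbb R^p:(e^{x_1},\dots,e^{x_p})\in C\}$. In general position, optimal images have disjoint sets of active indices. So by Lemma 2.3, near a boundary point $x$ we have $x+\xi\in X$ if and only if
$$\max_{i\in I}\xi_i\le\min_{s=1,\dots,m}\ \max_{j\in J_s}\xi_j,\tag{4.4}$$
where $m\ge1$ and $I,J_1,\dots,J_m$ are nonempty and disjoint. The set $I=I(x)$ consists of those $i$ for which $x+\varepsilon e_i\notin X$ for small $\varepsilon>0$. For interior points, put $I(x)=\emptyset$.

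The sets (4.4) are closed under $\vee$, and by Hampe's theorem so is $X$. Let $x,x+\xi\in X$ with $0\neq\xi\geqq0$, and let $M$ be the set of indices at which $\xi$ is largest. Forming $x\vee(x+\xi-t\mathbf 1)$ with $t$ slightly below $\max_i\xi_i$ shows that
$$x+\varepsilon\textstyle\sum_{i\in M}e_i\in X\qquad\text{for small }\varepsilon>0.\tag{4.5}$$

Let $K$ be a proper subset of $\{1,\dots,p\}$ and let $x\in X$. The points of $X$ that agree with $x$ outside $K$ form a compact set closed under $\vee$. Let $\tau_K(x)$ be its largest element. By (4.4) and (4.5), we have $\tau_K(x)=x$ if and only if $K\subseteq I(x)$.

If $x'\in X$ and $\eta=\max_i|x_i-x'_i|$, then $x'\vee(\tau_K(x)-\eta\mathbf 1)$ agrees with $x'$ outside $K$. Hence $\tau_K(x')\geqq\tau_K(x)-\eta\mathbf 1$, and $\tau_K$ is continuous. It follows that
$$B_K:=\{x\in X:K\subseteq I(x)\}=\tau_K(X)$$
is nonempty and connected.

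If $x$ and a nearby point $x+\xi$ lie in $B_{\{i,k\}}$, then both $\xi_i$ and $\xi_k$ equal the right-hand side of (4.4). So $x_i-x_k$ is locally constant on $B_{\{i,k\}}$, and hence equals a constant $\delta_{ik}$. Since $p\ge4$, every set $B_{\{i,k,l\}}$ is nonempty, which gives $\delta_{ik}+\delta_{kl}=\delta_{il}$. Therefore $\delta_{ik}=\log u_k-\log u_i$ for some $u\in\mathbb R^p_>$.

At a relative interior point $x$ of a wall, (4.4) describes a halfspace. It thus reads $\xi_i\le\xi_j$, so the wall has type $(i,j)$ and $I(x)=\{i\}$. Let $k\ne i$ and write $\tau_{\{i,k\}}(x)=x+\xi$, where $\xi\ne0$.

By (4.5), $\xi_i>\xi_k$ is impossible. If $\xi_i=\xi_k>0$, then (4.4) at $x+\xi$ allows us to decrease $\xi_k$ slightly, which leads to the same contradiction. Hence $\xi_i<\xi_k$ and $x_i-x_k>\delta_{ik}$. So $i$ is the only active index of $u$ at this point of the wall. □

## 5 The instances with a given decomposition

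Fix an instance $Y$. A tuple $\tilde Y=(\tilde y^1,\dots,\tilde y^n)$ is *equivalent* to $Y$ if its components satisfy $\Lambda(\tilde y^a)=\Lambda(y^a)$ for all $a$. By Proposition 2.2(i), no component contains another. Hence $\tilde Y$ is again an instance, and matching the labels is no restriction.

The *weak adjacency graph* $\Gamma$ has the vertices $1,\dots,n$, and $ab$ is an edge if $\Lambda(y^a)\cap\Lambda(y^b)\ne\emptyset$. This holds if and only if no image satisfies $y^d<y^a\vee y^b$, cf. [9]. Indeed, such an image would be better than both at any common weight. If there is none, both are optimal at $1/(y^a\vee y^b)$.

For $a\ne b$, we consider the nonempty set
$$S(a,b):=\{i:y^b_i\le y^a_i\}.$$

**Lemma 5.1** *The graph $\Gamma$ is connected, and the following holds for distinct $a,b,b'$.*

*(i) There is a neighbor $d$ of $a$ such that $S(a,b)\subseteq S(a,d)$, and such that $\|y^b\|^\lambda<\|y^a\|^\lambda$ implies $\|y^d\|^\lambda<\|y^a\|^\lambda$.*

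*(ii) If $bb'$ is an edge, then $S(a,b)$ and $S(a,b')$ intersect. If these sets intersect, then $b$ and $b'$ are connected in $\Gamma-a$.*

*Proof* We use a standard reduction for Buchberger graphs: any $a\neq b$ are joined by a walk whose inner vertices $d$ satisfy $y^d<y^a\vee y^b$. This follows by induction on the number of such $d$. If there is none, $ab$ is an edge. Otherwise, pick one. The pairs $a,d$ and $d,b$ have fewer such vertices, and their walks can be concatenated.

The second vertex of this walk satisfies (i). For (ii), note that $S(a,b)\cap S(a,b')=\emptyset$ is equivalent to $y^a<y^b\vee y^{b'}$. This inequality excludes the edge $bb'$. If it fails, the walk from $b$ to $b'$ avoids $a$. □

The decomposition also reveals the active indices of the optimal images, unless their sets of active indices all coincide.

**Lemma 5.2** *Let $\tilde Y$ be equivalent to $Y$ and let $\lambda>0$. Let $I_a$ and $\tilde I_a$ be the sets of active indices of $y^a$ and $\tilde y^a$ at $\lambda$. If the sets $I_a$, $a\in\sigma(\lambda)$, are not all equal, then $\tilde I_a=I_a$ for all $a\in\sigma(\lambda)$.*

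*Proof* Put $O=\sigma(\lambda)$ and $O_i=\{a\in O:i\notin I_a\}$, and define $\tilde O_i$ analogously. Apply Lemma 2.3 with $\xi=\varepsilon e_i$. The optimal set is $O_i$ if $O_i\ne\emptyset$, and it is $O$ otherwise. The same holds for $\tilde O_i$. So $O_i=\tilde O_i$ whenever one of them is a nonempty proper subset of $O$. By assumption, this happens for some index $j$.

For every remaining index $i$, both sets belong to $\{\emptyset,O\}$. Take $\xi=\varepsilon(2e_i+e_j)$. The optimal set is $O$ if $O_i=\emptyset$, and it is $O_j\neq O$ if $O_i=O$. Hence $O_i=\tilde O_i$ in this case as well. □

The *blocks* of $\Gamma$ are its bridges and its maximal 2-connected subgraphs. Two edges $ab$ and $ab'$ lie in the same block if and only if $b$ and $b'$ are connected in $\Gamma-a$.

**Definition 5.3** The entry $y^a_i$ is *free* if $y^a_i<y^b_i$ for all $b\ne a$. Otherwise, Lemma 5.1 shows that there are edges $ab$ with $i\in S(a,b)$, and that all of them lie in one block. We denote this block by $\beta(a,i)$.

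**Theorem 5.4** *A tuple $\tilde Y$ of positive vectors is equivalent to the instance $Y$ if and only if the following holds.*

*(E1) There are numbers $t_\beta>0$, one for each block, such that $\tilde y^a_i=t_{\beta(a,i)}\,y^a_i$ whenever $y^a_i$ is not free.*

*(E2) If $ab$ is an edge and $y^a_i<y^b_i$, then $\tilde y^a_i<\tilde y^b_i$.*

*Hence the instances equivalent to $Y$ form a relatively open convex polyhedral cone of dimension*
$$\kappa(Y)=\#\{\text{blocks of }\Gamma\}+\#\{\text{objectives minimized by only one image of }Y\}.$$

*Proof* Let $\tilde Y$ be equivalent to $Y$, and let $ab$ be an edge. At $\lambda=1/(y^a\vee y^b)$, both $y^a$ and $y^b$ are optimal with value $1$. Their sets of active indices are $S(a,b)$ and $S(b,a)$, and these differ. By Lemma 5.2, the images $\tilde y^a$ and $\tilde y^b$ have the same active indices as $y^a$ and $y^b$, respectively. This proves (E2). With $t_{ab}$ the optimal value of $\tilde Y$ at $\lambda$, it also gives
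$$\tilde y^a_i=t_{ab}\,y^a_i\ \text{ for }i\in S(a,b),\qquad\tilde y^b_i=t_{ab}\,y^b_i\ \text{ for }i\in S(b,a).\tag{5.1}$$

By Lemma 5.1(i), the ratio $\tilde y^a_i/y^a_i$ is thus constant on $S(a,b)$ for every $b\ne a$, adjacent to $a$ or not. By Lemma 5.1(ii), this constant does not change as $b$ moves along an edge of $\Gamma-a$. So $t_{ab}=t_{ab'}$ whenever $ab$ and $ab'$ lie in the same block. Blocks are connected, and (E1) follows.

Conversely, assume (E1) and (E2). For an edge $ab$ in a block $\beta$, (5.1) holds with $t_{ab}=t_\beta$. Together with (E2), this shows that $\tilde y^a\vee\tilde y^b=t_\beta(y^a\vee y^b)$ and that $S(a,b)$ and $S(b,a)$ are the same for both tuples. Now $\|y^a\|^\lambda\le\|y^b\|^\lambda$ holds if and only if $y^a\vee y^b$ has an active index in $S(b,a)$. Hence, at every weight, adjacent images compare in the same way in $Y$ and in $\tilde Y$.

If $\tilde y^a$ is optimal at $\lambda$, then no neighbor of $y^a$ is better than $y^a$. So $y^a$ is optimal by Lemma 5.1(i). If $y^a$ is optimal at $\lambda$, choose any optimal $\tilde y^b$. Then $y^b$ is optimal too, so either $b=a$ or $ab$ is an edge with a tie at $\lambda$. The tie persists in $\tilde Y$, so $\tilde y^a$ is optimal. This proves equivalence.

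Finally, every block occurs as some $\beta(a,i)$. Thus (E1) leaves one parameter for each block and one for each free entry. The remaining constraints are strict linear inequalities, and $Y$ satisfies them. □

**Corollary 5.5**

*(i) If $p=2$, then $\kappa(Y)=n+1$.*

*(ii) If $\Gamma$ has no cut vertex, then the decomposition determines $Y$ up to a common factor and the at most $p$ free entries.*

*(iii) The decomposition determines $Y$ up to a common factor if and only if there is no cut vertex and no free entry.*

*Proof* For $p=2$, the graph $\Gamma$ is a path and two entries are free. A connected graph with $n\ge2$ vertices has a single block if and only if it has no cut vertex. For $n=1$, all entries are free. □

**Example 5.6** For the images $(3,1,2)$, $(2,1,3)$, $(2,2,2)$, $(1,2,3)$, the graph $\Gamma$ is complete and only $y^4_1$ is free. The equivalent instances arise by replacing this entry with any number in $(0,2)$ and scaling. For the images $(1,1,3)$, $(2,2,2)$, $(3,3,1)$, the graph is a path and three entries are free, so $\kappa=5$.

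Among $N$ independent uniform points in the unit cube, the expected number of nondominated ones is asymptotic to $(\ln N)^{p-1}/(p-1)!$ [3]. For $p=2$, the expectation of $\kappa$ is therefore unbounded. With more objectives, it converges.

**Theorem 5.7** *Fix $p\ge3$, and let $Y$ consist of the nondominated points among $N$ independent uniform points in $(0,1)^p$. Then, with $\zeta$ the Riemann zeta function,*
$$\mathbb E\,\kappa(Y)=1+p\,\zeta(p-1)+O(N^{-1/2}\log N).$$

*Proof* Almost surely, there are no ties. For each $a$, partition the objectives into *classes*: an objective $i$ with $y^a_i$ free is a class of its own, and the others are grouped by $\beta(a,i)$. Let $m_a$ be the number of classes. The incidence graph of vertices and blocks is a tree, so
$$\kappa(Y)=1+\sum_a(m_a-1).$$

A *split* of a sample point $y$ is a partition of the objectives into two nonempty parts such that no other sample point is better than $y$ in an objective from each part. A point with a split is nondominated, and for such a point it suffices to compare with the other nondominated points. By Lemma 5.1, each set $S(a,b)$ lies in one class, and each non-free class is a union of such sets linked by intersections. Hence the splits of $y^a$ are exactly the partitions into two unions of classes.

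Let $T$ be the number of pairs $(y,i)$ such that $\{i\}$ is a part of a split of $y$. The $k$th best sample point in objective $i$ gives such a pair if and only if, among the best $k$ points in objective $i$, it is the best in each other objective. Therefore
$$\mathbb E\,T=p\sum_{k=1}^Nk^{-(p-1)}=p\,\zeta(p-1)+O(1/N).$$

Call $y^a$ *exceptional* if $m_a\ge3$ or if it has a split with two parts of size at least two. Any other $y^a$ contributes exactly $m_a-1$ to $T$. So $|\kappa(Y)-1-T|$ is at most $p$ times the number of exceptional points.

For an exceptional point $y$, there are objectives $i\ne j$ such that no other point is better than $y$ in both, and such that the following side condition holds.

- If $p=3$, all classes are singletons. We choose $i,j$ such that the third entry of $y$ is at most $\min\{y_i,y_j\}$.
- If $p\ge4$, some split has two parts of size at least two. We choose distinct $i,k$ in one part and distinct $j,l$ in the other with $y_k\le y_i$ and $y_l\le y_j$.

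Given $y_i=s$ and $y_j=t$, the side condition has probability at most $\sqrt{st}$. Summing over the choices of indices, the expected number of exceptional points is at most
$$p^4N\int_0^1\!\!\int_0^1\sqrt{st}\,(1-st)^{N-1}\,ds\,dt=p^4N\int_0^1\sqrt r\,\ln(1/r)\,(1-r)^{N-1}\,dr .$$
This is $O(N^{-1/2}\log N)$. □

For three objectives, the limit is $1+\pi^2/2\approx5.93$. The common factor and the three entries of the ideal point account for four of these parameters.

## 6 Conclusion

Weighted Tchebycheff components are more complicated than weighted sum components, but their inverse problem has a simple solution. A tiling is realizable whenever its tiles are realizable separately in overlap-free instances. The information lost in passing from an instance to its decomposition consists of one scale factor per block of the weak adjacency graph, together with the free entries. For uniformly random instances with three or more objectives, the decomposition alone therefore fixes the nondominated set up to a bounded expected number of parameters, in contrast to the biobjective case.

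All results assume a finite image set and exact knowledge of the decomposition. We leave open how accurately the images can be recovered from a finite sample of weights, and whether similar results hold for the augmented weighted Tchebycheff scalarization.
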